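# Sample Complexity of Composite Quantum Hypothesis Testing at Low Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper studies how the dimension enters symmetric composite quantum hypothesis testing (QHT) when the uncertainty sets are far apart. Consider two equally likely sets of $d$-dimensional states whose largest cross (square root) fidelity is $f\le 1/2$. The dimension-dependent error bound of Simpson, Palias and Jose is vacuous below $d^2f$ copies. We show that the correct scale, up to a logarithm, is $K=d^2f^4$. At fixed error, $\mathcal O(1+K)$ copies always suffice, while for some sets no measurement on at most $K/(800\ln(1/f))$ copies beats a random guess. The logarithmic gap disappears at small error. For $d\ge3$ and error $e^{-L}/2\le 1/8$ with $L\ge K$, the worst-case sample complexity is $\Theta(\lceil L/\ln(2y)\rceil)$, where $y=\min\{L/K,f^{-4}\}$, and its leading constant tends to $4$ as $y\to\infty$. In contrast, pure states and commuting states need only $\mathcal O(1+df^2)$ copies at fixed error. Finally, we extend the upper bound to any finite number of composite hypotheses.

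## I. Introduction

In binary quantum hypothesis testing (QHT), a distinguisher measures $n$ copies of an unknown state and decides between two hypotheses. If each hypothesis is a single state, the optimal measurement is known [1], [2]. The number of copies needed to reach a small error $\delta$ is then of order $\ln(1/\delta)/\ln(1/F)$, where $F$ is the fidelity of the two states [3]. This *sample complexity* does not depend on the dimension.

In *composite* QHT, each hypothesis is an uncertainty set of states. Its asymptotic error exponents have been studied in, for example, [4]–[6]. Simpson, Palias and Jose [7] analysed its sample complexity in terms of the largest fidelity $F_{\max}$ between the two sets. For arbitrary compact sets in dimension $d$ and equal priors, they bound the error by $\frac12\binom{n+d^2-1}{n}F_{\max}^n$. This determines the order of the sample complexity when $d$ is fixed and $F_{\max}$ is bounded away from one. However, their lower bound does not involve $d$, and their error bound says nothing until $n>d^2F_{\max}$. It is therefore unclear how far a small fidelity compensates for a large dimension.

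Related results do not settle this question. Bounds derived from pairwise overlaps [8]–[11] grow with the number of states. Tomography in Bures distance [12] gives a test with $\mathcal O(d^2)$ copies when $F_{\max}\le1/2$, but this guarantee does not improve as $F_{\max}\to0$. The work [13] studies the opposite extremal problem of finding the most discriminable states.

This paper determines the **worst-case sample complexity at low fidelity**, up to constants at small error and up to a factor $\ln(1/f)$ otherwise. Take equal priors, $d\ge3$, $F_{\max}\le f\le1/2$ and $\delta\le1/8$. Write $K=d^2f^4$ and $L=\ln(1/(2\delta))$. Our contributions are as follows.

First, we replace the prefactor $\binom{n+d^2-1}{n}$ by its fourth root, up to a factor $e^{\mathcal O(n)}$, and show that this is optimal to the same accuracy. The matching example has only one state in its first set.

Second, for $L\le K$, the worst-case sample complexity $N$ satisfies
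$$\frac{d^2f^4}{800\ln(1/f)}\le N\le\lceil 50\,d^2f^4\rceil .$$
For $L\ge K$, we determine $N$ up to universal constants. Moreover, $N=\lceil(4+o(1))L/\ln y\rceil$ as $y=\min\{L/K,f^{-4}\}\to\infty$.

Third, if one set contains only states of rank at most $r$, the scale $K$ becomes $df^2\min\{r,df^2\}$. Commuting states obey the same upper bound as pure states. Thus, up to the logarithm, general mixed states need the *square* of the number of copies that suffices for pure or classical states.

For example, at $f=d^{-1/4}$ and fixed error, the bound of [7] requires more than $d^{7/4}$ copies. The true worst case is $d$ up to a logarithm, and $\mathcal O(\sqrt d)$ copies suffice for pure states. To our knowledge, the dependence $d^2f^4$ is new in both directions.

Our proofs build on several known ideas. For pure states, the upper bound is a two-set form of Welch's argument [14]. Schur–Weyl duality was applied to QHT by Hayashi [15]. Haah *et al.* [16] bounded Schur polynomials of a product of states by their fidelity; we need a version of this estimate without a dimension factor. One of our constructions modifies the quantum collision problem of [17], [18]. The other combines random subspaces, as in [16], [19], with a dimension count for tensor powers, as in [20].

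## II. Problem Setting

### A. Notation

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$. Given a dimension $d$, a fidelity bound $f\in(0,1)$, a rank $1\le r\le d$ and an error $\delta\in(0,1/2)$, set
$$k:=df^2,\qquad K:=k^2,\qquad K_r:=k\min\{r,k\},\qquad L:=\ln\frac1{2\delta}.$$
Note that $K_d=K$. We repeatedly use the estimate
$$\binom{n+D-1}{n}\le\bigl(e(1+D/n)\bigr)^n. \tag{1}$$

### B. Composite Quantum Hypothesis Testing

Let $\mathcal D_1,\mathcal D_2$ be nonempty compact sets of states on $\mathbb C^d$. Define $F_{\max}:=\sup_{\rho_i\in\mathcal D_i}F(\rho_1,\rho_2)$ and $\mathcal C_{i,n}:=\operatorname{conv}\{\rho^{\otimes n}:\rho\in\mathcal D_i\}$. With equal priors, the min-max error probability is
$$P_n:=\inf_{0\preceq\Pi\preceq I}\ \sup_{\rho_i\in\mathcal D_i}\ \tfrac12\bigl[\operatorname{Tr}((I-\Pi)\rho_1^{\otimes n})+\operatorname{Tr}(\Pi\rho_2^{\otimes n})\bigr].$$
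The sample complexity $n^*(\delta)$ is the least $n\ge1$ with $P_n\le\delta$. Any other fixed prior in $(0,1)$ changes $P_n$ by at most a constant factor.

**Definition 1 (Worst-Case Error and Sample Complexity).** Let $P_n^*(d,f)$ and $N(d,f,\delta)$ be the suprema of $P_n$ and $n^*(\delta)$, respectively, over all pairs of sets on $\mathbb C^d$ with $F_{\max}\le f$.

We use the following results of [7, Propositions 5 and 7, Lemmas 6 and 12].

**Theorem 2 ([7]).** The error $P_n$ is non-increasing in $n$. With suprema over $\sigma_i\in\mathcal C_{i,n}$,
$$P_n=\sup\Bigl(\tfrac12-\tfrac14\|\sigma_1-\sigma_2\|_1\Bigr)\le\tfrac12\sup F(\sigma_1,\sigma_2)\le\tfrac12\binom{n+d^2-1}{n}F_{\max}^n. \tag{2}$$

In particular, $N(d,f,\delta)\le n$ if and only if $P_n^*(d,f)\le\delta$.

### C. Schur–Weyl Duality

There is an orthonormal basis of $(\mathbb C^d)^{\otimes n}$ in which, for every matrix $X$,
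$$X^{\otimes n}=\bigoplus_\lambda \pi_\lambda(X)\otimes I_{m_\lambda}.$$
Here $\lambda$ ranges over the partitions of $n$ with $\ell(\lambda)\le d$ rows, and $m_\lambda$ is the number of standard tableaux of shape $\lambda$. The map $\pi_\lambda$ preserves products and adjoints. It restricts to an irreducible representation of $U(d)$, whose dimension we call $D_\lambda$. Its trace is the Schur polynomial $s_\lambda$ of the eigenvalues of $X$.

The *content* of the box $u$ in row $i$ and column $j$ of $\lambda$ is $c(u):=j-i$. We need four standard facts [21, Ch. I].

- **(S1)** The polynomial $s_\lambda$ is homogeneous of degree $n$ with nonnegative integer coefficients. It vanishes if fewer than $\ell(\lambda)$ arguments are nonzero. Moreover, $\sum_\lambda m_\lambda s_\lambda(x)=(\sum_i x_i)^n$.
- **(S2)** At $r$ ones, padded with zeros, $s_\lambda(1^r)=\frac{m_\lambda}{n!}\prod_{u\in\lambda}(r+c(u))$. In particular, $D_\lambda=s_\lambda(1^d)$.
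- **(S3)** The sum of the $\binom n2$ swap operators acts on block $\lambda$ as the scalar $\sum_{u\in\lambda}c(u)$.
- **(S4)** Let $S_{n,d}:=\sum_\lambda D_\lambda$. The Littlewood and Cauchy identities give, for $0<t<1$,
$$\sum_{n\ge0}S_{n,d}\,t^n=(1-t)^{-d}(1-t^2)^{-d(d-1)/2},\qquad \sum_\lambda D_\lambda\, s_\lambda(1^r)=\binom{n+rd-1}{n}.$$

## III. Main Results: Sample Complexity Bounds

We first bound the worst-case error probability from both sides. We then derive lower and upper bounds on the sample complexity.

### A. Analysis of the Worst-Case Error Probability

Let $\Delta:=\{x\in\mathbb R^d:x_i\ge0,\ \sum_ix_i\le1\}$ and $x^2:=(x_1^2,\dots,x_d^2)$. Define
$$\Gamma_{n,d}:=\max_\nu\ \sum_\lambda m_\lambda\sqrt{D_\lambda\,\mathbb E_{x\sim\nu}\,s_\lambda(x^2)}, \tag{3}$$
where $\nu$ ranges over probability measures on $\Delta$. The maximum exists by compactness. Up to one extra dimension, $\Gamma_{n,d}$ is exactly the best prefactor in the last inequality of (2).

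**Proposition 3.** If $\mathcal D_1,\mathcal D_2$ act on $\mathbb C^d$ and $F_{\max}\le f$, then for all $\sigma_i\in\mathcal C_{i,n}$,
$$F(\sigma_1,\sigma_2)\le\Gamma_{n,d}\,f^n. \tag{4}$$
Conversely, the following sets on $\mathbb C^d\oplus\mathbb C$ satisfy $\sup F(\sigma_1,\sigma_2)=\Gamma_{n,d}F_{\max}^n$ for every $n$:
$$\mathcal D_1=\{(I_d/d)\oplus0\},\qquad\mathcal D_2=\{X\oplus(1-\operatorname{Tr}X):X\succeq0,\ \operatorname{Tr}\sqrt X\le1\}.$$

*Proof:* Write $\sigma_i=\mathbb E\,\rho_i^{\otimes n}$ with independent random states $\rho_i\in\mathcal D_i$. Put $A_\lambda:=\mathbb E\,\pi_\lambda(\rho_1)$ and $B_\lambda:=\mathbb E\,\pi_\lambda(\rho_2)$. These are positive semi-definite $D_\lambda\times D_\lambda$ matrices, so
$$F(\sigma_1,\sigma_2)=\sum_\lambda m_\lambda\bigl\|\sqrt{A_\lambda}\sqrt{B_\lambda}\bigr\|_1\le\sum_\lambda m_\lambda\sqrt{D_\lambda\operatorname{Tr}(A_\lambda B_\lambda)}.$$
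Write the singular values of $\sqrt{\rho_1}\sqrt{\rho_2}$ as $fx_1,\dots,fx_d$. Then $x\in\Delta$, and $\rho_1\rho_2$ has eigenvalues $f^2x_i^2$. By independence,
$$\operatorname{Tr}(A_\lambda B_\lambda)=\mathbb E\operatorname{Tr}\pi_\lambda(\rho_1\rho_2)=f^{2n}\,\mathbb E\,s_\lambda(x^2).$$
This proves (4). The argument did not use the normalization of $\rho_i$.

For the displayed sets, the pairwise fidelity is $\operatorname{Tr}\sqrt X/\sqrt d$, so $F_{\max}=d^{-1/2}$. Since $\sigma_1$ is maximally mixed on $(\mathbb C^d)^{\otimes n}$,
$$F(\sigma_1,\sigma_2)=d^{-n/2}\operatorname{Tr}\sqrt{\mathbb E\,X^{\otimes n}}.$$
The preceding argument, applied to $I_d/d$ and $X$, bounds this by $\Gamma_{n,d}\,d^{-n/2}$.

To attain the bound, take $X=U\operatorname{diag}(x^2)U^\dagger$, with $U$ Haar distributed and $x$ drawn independently from a maximizer of (3). By Schur's lemma, $\mathbb E\,X^{\otimes n}$ equals the scalar $\mathbb E\,s_\lambda(x^2)/D_\lambda$ on block $\lambda$. This block has dimension $m_\lambda D_\lambda$, which gives equality. ∎

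The next lemma makes the prefactor explicit.

**Lemma 4.** For all $n,d\ge1$,
$$\Gamma_{n,d}\le\sqrt{S_{n,d}}\le e^{\sqrt n/2}\bigl(e(1+d^2/n)\bigr)^{n/4}. \tag{5}$$

*Proof:* By (S1), $s_\lambda(x)$ is a sum of monomials, possibly repeated, and $s_\lambda(x^2)$ is the sum of their squares. Hence $s_\lambda(x^2)\le s_\lambda(x)^2$ on $\Delta$, and
$$\sum_\lambda m_\lambda^2\,s_\lambda(x^2)\le\Bigl(\sum_\lambda m_\lambda s_\lambda(x)\Bigr)^2\le1. \tag{6}$$
The first inequality in (5) now follows by applying Cauchy–Schwarz to (3). The second follows from (S4), as shown in Appendix A. ∎

We now construct sets whose error probability matches (5). They hide a subspace of dimension $r$ in a space of dimension $b$. Two orthogonal flag states allow us to tune the fidelity independently of $r$.

**Lemma 5.** Let $1\le r\le b$ be integers and $0<\theta\le1$. On $\mathbb C^b\oplus\mathbb C\oplus\mathbb C$, define
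$$\mathcal D_1=\Bigl\{\tfrac{\theta}{b}I_b\oplus(1-\theta)\oplus0\Bigr\},\qquad
\mathcal D_2=\Bigl\{\tfrac{\theta}{r}Q\oplus0\oplus(1-\theta):Q\text{ a rank-}r\text{ projector}\Bigr\}.$$
Then $F_{\max}=\theta\sqrt{r/b}$, and
$$P_n\ge\frac{\theta^n}{4}\exp\Bigl(-\binom n2\frac1r\Bigl(\frac1r-\frac1b\Bigr)\Bigr). \tag{7}$$
When $\theta=1$, the two extra dimensions may be omitted.

*Proof:* Every cross fidelity equals $\theta\operatorname{Tr}Q/\sqrt{br}=\theta\sqrt{r/b}$. Each tensor power dominates $\theta^n$ times the corresponding tensor power at $\theta=1$. It therefore suffices to prove (7) for $\theta=1$.

Let $\sigma_1=(I_b/b)^{\otimes n}$ and $\sigma_2=\mathbb E\,(Q/r)^{\otimes n}$ for a uniformly random $Q$. Both operators are scalar on every Schur–Weyl block of $(\mathbb C^b)^{\otimes n}$. By (S2), their block probabilities are $W_b$ and $W_r$, where
$$W_j(\lambda):=\frac{m_\lambda^2}{n!}\prod_{u\in\lambda}\Bigl(1+\frac{c(u)}j\Bigr).$$
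Thus (2) gives
$$P_n\ge\frac12\sum_\lambda\min\{W_r(\lambda),W_b(\lambda)\}\ge\frac14e^{-\mathrm{KL}(W_r\|W_b)}.$$
The last step is the Bretagnolle–Huber inequality $\sum\min\{p,q\}\ge\frac12e^{-\mathrm{KL}(p\|q)}$ [22, Lemma 2.6].

Put $a:=1/r-1/b\ge0$. If $W_r(\lambda)>0$, every content $c$ of $\lambda$ exceeds $-r$. Therefore
$$\ln\frac{1+c/r}{1+c/b}\le\frac{ac}{1+c/b}\le ac .$$
Summing over boxes and using (S3), we obtain
$$\mathrm{KL}(W_r\|W_b)\le a\,\mathbb E_{\lambda\sim W_r}\sum_{u\in\lambda}c(u)=a\binom n2\operatorname{Tr}\bigl[(Q/r)^2\bigr]=\frac ar\binom n2 .$$
This proves (7). ∎

Taking $r$ close to $\sqrt n$ gives the following two-sided bound.

**Theorem 6.** Let $d\ge3$, $0<f<1$ and $n\ge1$, and put $w_n:=f^4+K/n$. Then
$$\tfrac12\bigl(e^{-6}\min\{1,w_n\}\bigr)^{n/4}\le P_n^*(d,f)\le\tfrac12\bigl(e^3w_n\bigr)^{n/4}. \tag{8}$$

*Proof:* Note that $w_n=f^4(1+d^2/n)$. The upper bound follows from (2), (4), (5) and $\sqrt n\le n$.

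For the lower bound, apply Lemma 5 with
$$b=d-2,\qquad r=\min\{b,\lceil\sqrt n\rceil\},\qquad\theta=\min\{1,f\sqrt{b/r}\}.$$
Then $F_{\max}\le f$. The exponent in (7) is zero if $r=b$, and is at least $-(n-1)/2$ otherwise. Since $\sqrt e<2$, we get $P_n\ge\frac12(\theta/2)^n$.

Next, $b\ge d/3$ and $\lceil\sqrt n\rceil^2\le2n$ imply
$$\frac{b^2}{r^2}\ge\max\Bigl\{1,\frac{d^2}{18n}\Bigr\}\ge\frac{1+d^2/n}{19}.$$
Hence $(\theta/2)^4\ge\min\{1,w_n\}/304$. The claim follows because $304<e^6$. ∎

Taking $f$ small in (8) shows that any prefactor $B_{n,d}$ in a general bound $P_n\le\frac12B_{n,d}F_{\max}^n$ must be at least $(e^{-6}(1+d^2/n))^{n/4}$. The optimal prefactor is therefore $\binom{n+d^2-1}{n}^{1/4}$, up to a factor $e^{\mathcal O(n)}$ that is uniform in $d\ge3$. Since $\mathcal D_1$ is a singleton in Lemma 5, the dimension-free verification bound of [7, Theorem 9] does not extend from pure to mixed target states.

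### B. Lower Bounds on Sample Complexity

The error guaranteed by (8) is exponentially small in $n$. To treat constant error, we give a second construction, in which the two convex hulls intersect. It starts from a packing estimate proved in Appendix B.

**Lemma 7.** For every integer $1\le s\le k/2$, there are at least $e^{sk/7}$ states of rank $s$ on $\mathbb C^d$ with pairwise fidelities at most $f$.

**Theorem 8.** Let $0<f\le1/2$, $1\le r\le d$ and
$$1\le n\le\frac{K_r}{800\ln(1/f)}.$$
Then there are finite sets $\mathcal D_1,\mathcal D_2$ of states of rank at most $r$ on $\mathbb C^d$ with $F_{\max}\le f$ and $P_n=1/2$.

*Proof:* The assumption forces $k\ge2$. Put $s:=\min\{r,\lfloor k/2\rfloor\}$, so that $sk\ge K_r/4$ and
$$n\le v:=\frac{sk}{200\ln(1/f)}.$$
Let $\{\rho_j\}$ be the states of Lemma 7. Each has a purification in $\mathbb C^{sd}$. Thus $\rho_j^{\otimes n}$ is a partial trace of a Hermitian operator on the symmetric subspace of $(\mathbb C^{sd})^{\otimes n}$. These tensor powers therefore span a real space of dimension at most $\binom{n+sd-1}{n}^2$.

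The right side of (1) increases with $n$. Also $sd/v=200f^{-2}\ln(1/f)\le200f^{-3}$, and $201e<2^{10}\le f^{-10}$. Hence
$$\binom{n+sd-1}{n}^2\le\bigl(e(1+sd/v)\bigr)^{2v}\le f^{-26v}=e^{0.13\,sk}<e^{sk/7}.$$
It follows that there is a nontrivial real relation $\sum_ja_j\rho_j^{\otimes n}=0$. Taking traces gives $\sum_ja_j=0$.

As in Radon's theorem, let $\mathcal D_1=\{\rho_j:a_j>0\}$ and $\mathcal D_2=\{\rho_j:a_j<0\}$. After normalization, the relation gives a common point of $\mathcal C_{1,n}$ and $\mathcal C_{2,n}$. By (2), $P_n=1/2$. ∎

We now collect the resulting lower bounds.

**Theorem 9.** Let $d\ge3$, $0<f\le1/2$ and $0<\delta\le1/8$. If $L\le K$, then
$$N(d,f,\delta)\ge\max\Bigl\{\frac{K}{800\ln(1/f)},\ \frac{\sqrt{KL}}2\Bigr\}. \tag{9}$$
If $L\ge K$, then with $y:=\min\{L/K,f^{-4}\}\ge1$,
$$N(d,f,\delta)\ge\Bigl\lceil\frac{4L}{6+\ln y}\Bigr\rceil. \tag{10}$$

*Proof:* The first term in (9) follows from Theorem 8 with $r=d$, or from $N\ge1$ if that term is below one.

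For the second term, note that $K\ge L\ge\ln4$, so $k>1$. Apply Lemma 5 with $\theta=1$, $b=d$ and $r=\lfloor k\rfloor\ge k/2$. Then $F_{\max}\le f$ and $P_n\ge\frac14e^{-n^2/(2r^2)}$. Hence $P_n\le\delta$ requires
$$n^2\ge2r^2(L-\ln2)\ge r^2L\ge KL/4 .$$

For (10), suppose $P_n^*(d,f)\le\delta$. If $n>L$, then $n\ge4L/(6+\ln y)$ already holds. If $n\le L$, then $w_n\ge f^4+K/L\ge1/y$. In that case (8) gives $\frac n4(6+\ln y)\ge L$. ∎

### C. Upper Bounds on Sample Complexity

Suppose $f\le1/2$ and $n\ge\max\{4,50K\}$. Then $\sqrt n/2\le n/4$ and $e^2w_n\le e^2(\frac1{16}+\frac1{50})<e^{-2/5}$. Lemma 4 therefore gives
$$\Gamma_{n,d}\,f^n\le(e^2w_n)^{n/4}\le e^{-n/10}. \tag{11}$$
This leads to our main characterization.

**Theorem 10.** Let $d\ge3$, $0<f\le1/2$ and $0<\delta\le1/8$. Then
$$N(d,f,\delta)\le\lceil\max\{50K,10L\}\rceil. \tag{12}$$
If $y=\min\{L/K,f^{-4}\}\ge e^5$, then also
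$$N(d,f,\delta)\le\Bigl\lceil\frac{4L}{\ln y-\ln(1+\ln y)-3}\Bigr\rceil. \tag{13}$$
Consequently, for $L\ge K$,
$$N(d,f,\delta)=\Theta\Bigl(\Bigl\lceil\frac L{\ln(2y)}\Bigr\rceil\Bigr),\qquad
N(d,f,\delta)=\Bigl\lceil(4+o(1))\frac{L}{\ln y}\Bigr\rceil\ \text{ as }y\to\infty. \tag{14}$$
The constants in (14) are universal, and the $o(1)$ term is uniform in the other parameters.

*Proof:* Since $10L>4$, the bound (12) follows from (2), (4) and (11).

For (13), put $z:=\ln y\ge5$ and let $n$ be the right side, whose denominator is positive. Then $n\ge L/z$, so
$$w_n\le f^4+zK/L\le(1+z)/y .$$
By (8),
$$2P_n^*(d,f)\le\exp\Bigl(-\frac n4\bigl(z-\ln(1+z)-3\bigr)\Bigr)\le e^{-L},$$
which proves (13).

The second statement in (14) follows from (10) and (13). For the first, the lower bound is (10). If $z\ge12$, the denominator in (13) is at least $z/2$. If $z<12$, then $\ln(2y)<13$ and (12) gives $N\le\lceil50L\rceil$. ∎

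Theorems 9 and 10 identify three regimes.

- For $L\le K$, the sample complexity is $K$, up to a factor $\mathcal O(\min\{\ln(1/f),\sqrt{K/L}\})$.
- For $K\le L\le d^2$, it is of order $\lceil L/\ln(2L/K)\rceil$.
- For $L\ge d^2$, it has the order $\lceil L/\ln(1/f)\rceil$ of simple QHT.

## IV. Restricted States and Multiple Hypotheses

We now examine which features of the problem produce the scale $K=k^2$. The next result shows that it requires both high rank and noncommutativity.

**Theorem 11.** Let $0<f\le1/2$, $0<\delta\le1/8$ and $F_{\max}\le f$. If every state of $\mathcal D_1$ has rank at most $r$, then
$$n^*(\delta)\le\lceil\max\{50K_r,10L\}\rceil. \tag{15}$$
Some such pairs of sets have $n^*(\delta)\ge K_r/(800\ln(1/f))$. If instead all states of $\mathcal D_1\cup\mathcal D_2$ commute, then $n^*(\delta)\le\lceil\max\{50k,10L\}\rceil$.

*Proof:* The lower bound follows from Theorem 8. For $r\ge k$, the bound (15) follows from (2), (4) and (11).

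For any $r$, the vector $x$ in the proof of Proposition 3 has at most $r$ nonzero entries. By (S1), only partitions with $\ell(\lambda)\le r$ contribute, and these satisfy $s_\lambda(1^r)\ge1$. Cauchy–Schwarz, (6) and (S4) give
$$F(\sigma_1,\sigma_2)\le\Bigl(\sum_{\ell(\lambda)\le r}D_\lambda\Bigr)^{1/2}f^n\le\binom{n+rd-1}{n}^{1/2}f^n. \tag{16}$$
If $n\ge50rk$, then by (1) this is at most $(e(\frac14+\frac1{50}))^{n/2}\le e^{-n/10}$. This proves (15) for $r<k$.

For commuting states, measure in a common eigenbasis. Let $p_\rho(\tau)$ be the probability that $n$ outcomes have type (histogram) $\tau$. There are $T=\binom{n+d-1}{n}$ types. Mixtures of tensor powers are uniform on each type class, so
$$F(\sigma_1,\sigma_2)^2\le T\,\mathbb E\sum_\tau p_{\rho_1}(\tau)p_{\rho_2}(\tau)\le T\,\mathbb E\Bigl(\sum_\tau\sqrt{p_{\rho_1}(\tau)p_{\rho_2}(\tau)}\Bigr)^2\le Tf^{2n}.$$
This is the final bound of (16) with $r=1$, and the claim follows as before. ∎

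The number of hypotheses, in contrast, does not affect the order of the upper bound. This addresses the $M$-ary extension proposed in [7].

**Theorem 12.** Let $\mathcal D_1,\dots,\mathcal D_M$ be nonempty compact sets of states on $\mathbb C^d$. Suppose states from different sets have fidelity at most $f$. Then one measurement on $n$ copies identifies the correct set with error at most $2\Gamma_{n,d}f^n$ for every state in their union. In particular, for $f\le1/2$, error $\delta$ is reached with $\mathcal O(d^2f^4+\ln(2/\delta))$ copies, independently of $M$.

*Proof:* By the minimax theorem, it suffices to bound the average error for each ensemble $A_j=q_j\sigma_j$, where $q$ is a probability vector and $\sigma_j\in\mathcal C_{j,n}$. Put $A=\sum_jA_j$. Use the pretty good measurement $\{A^{-1/2}A_jA^{-1/2}\}$ on the support of $A$.

Choose $J\subseteq\{1,\dots,M\}$ uniformly at random. Merging the outcomes inside $J$ and outside $J$ gives the pretty good measurement of the merged binary ensemble. Two distinct indices are separated with probability $1/2$. Hence the $M$-ary error is twice the expected binary error.

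The pretty good measurement has at most twice the optimal error [8]. For two states with priors $p$ and $1-p$, the optimal error is at most $\sqrt{p(1-p)}$ times their fidelity [7, Proposition 7]. Applying (4) to the two unions of sets bounds each binary error by $\Gamma_{n,d}f^n$. If one side has zero weight, that error is zero. The last claim follows from (11). ∎

Our results also bound the number of nearly orthogonal mixed states.

**Proposition 13.** Let $\mathsf M(d,f)$ be the largest number of states on $\mathbb C^d$ with pairwise fidelities at most $f$. If $f\le1/2$ and $df^2\ge2$, then
$$K/28\le\ln\mathsf M(d,f)\le4\lceil50K\rceil\ln(1/f). \tag{17}$$

*Proof:* The lower bound is Lemma 7 with $s=\lfloor k/2\rfloor\ge k/4$.

For the upper bound, take $n=\lceil50K\rceil$. By (2), (4) and (11), $P_n^*(d,f)<1/2$. The $n$-th tensor powers of the states are then linearly independent, since a linear relation would give $P_n=1/2$ as in Theorem 8. They lie in the permutation-invariant Hermitian operators, a space of real dimension $\binom{n+d^2-1}{n}$ [7, Appendix C]. By (1), this dimension is at most $(e(1+f^{-4}/50))^n\le f^{-4n}$. ∎

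## V. Conclusion

For uncertainty sets with cross fidelities at most $f\le1/2$, the dimension enters composite QHT through $d^2f^4$. We found the optimal dimension prefactor in the error bound of [7], up to a factor $e^{\mathcal O(n)}$. For $d\ge3$ and $\delta\le\min\{1/8,e^{-K}/2\}$, this gives the worst-case sample complexity up to universal constants.

At constant error, we have not closed the factor $\ln(1/f)$ between (9) and (12). By the proof of Proposition 13, an upper bound of $o(K)$ copies would also improve the right side of (17) to $o(K\ln(1/f))$. The gap in (17) is the mixed-state counterpart of the logarithmic gap for nearly orthogonal vectors in [20]. Deciding whether the logarithm is necessary is a natural problem for future work.

## Appendix

### A. Proof of the Second Inequality in Lemma 4

The generating function in (S4) has nonnegative coefficients. Hence, for $0<t<1$,
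$$S_{n,d}\le t^{-n}(1-t^2)^{-d^2/2}\Bigl(\frac{1+t}{1-t}\Bigr)^{d/2}.$$
Choose $t^2=n/(n+d^2)$. The first factor equals $(1+d^2/n)^{n/2}$. The second equals $(1+n/d^2)^{d^2/2}\le e^{n/2}$.

The third factor equals $e^{d\operatorname{artanh}t}$. Since $t/\sqrt{1-t^2}=\sqrt n/d$, we have $\operatorname{artanh}t=\operatorname{arsinh}(\sqrt n/d)\le\sqrt n/d$. Therefore
$$S_{n,d}\le e^{\sqrt n}\bigl(e(1+d^2/n)\bigr)^{n/2},$$
and taking square roots completes the proof. ∎

### B. Proof of Lemma 7

We use the Gaussian comparison of [16], [19]. Let $G$ be a $d\times s$ matrix of independent standard complex Gaussian entries, with $\mathbb E|G_{ij}|^2=1$. Let $R$ be the projector onto its column space.

By unitary invariance, $R$ is a uniformly random rank-$s$ projector, and $\mathbb E[GG^\dagger\mid R]$ is a constant multiple of $R$. Taking traces shows that the constant is $d$.

Fix a rank-$s$ projector $Q$. Then
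$$d\operatorname{Tr}(QR)=\mathbb E\bigl[\|QG\|_2^2\mid R\bigr].$$
The variable $\|QG\|_2^2$ is a sum of $s^2$ independent exponential variables of mean one. Jensen's inequality gives
$$\mathbb E\,e^{d\operatorname{Tr}(QR)/2}\le\mathbb E\,e^{\|QG\|_2^2/2}=2^{s^2}.$$

Since $QR$ has rank at most $s$,
$$F(Q/s,R/s)=\|QR\|_1/s\le\sqrt{\operatorname{Tr}(QR)/s}.$$
Markov's inequality and $s\le k/2$ now yield
$$\Pr\bigl[F(Q/s,R/s)>f\bigr]\le2^{s^2}e^{-sk/2}\le e^{-(1-\ln2)sk/2}\le e^{-sk/7}.$$

Choose normalized rank-$s$ projectors one at a time. While fewer than $e^{sk/7}$ have been chosen, the union bound provides another whose fidelity with each earlier one is at most $f$. ∎
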